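# Photon transfer for nonlinear pixels: identifiability and asymptotically optimal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The photon transfer method assumes a linear pixel, and its standard nonlinear extensions assume known relative illumination. We remove both assumptions for a pixel that applies an unknown monotone function to the sum of a Poisson signal and normal read noise. We first show that the output distributions in the dark and at one unknown illumination determine a continuous, strictly increasing transfer function. We then find the minimax number of frames over all adaptive experiments. Let the read noise lie between $s/2$ and $s$ electrons, and let quantization steps be at most $\sqrt s$ electrons. Let the source have an unknown response, with slope between fixed positive bounds and output $O(e^s)$. As $s\to\infty$ and $\varepsilon\to0$, measuring the read noise with relative root-mean-square error $\varepsilon$ takes $(8/3+o(1))s^2/\varepsilon^2$ frames. The same number is necessary and sufficient for measuring the entire conversion table, uniformly between $s$ and $s^\kappa$ electrons, for any fixed $\kappa\in(2,4)$. If either the pixel or the source is known to be linear, the read noise takes only $(9/2+o(1))/\varepsilon^2$ frames.

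# 1. Introduction

Photon transfer (PT) uses the Poisson statistics of light to express the output of a pixel, recorded in digital numbers (DN), in electrons. For a linear pixel the conversion is a single constant,

$$g=\frac{\mu_{\mathrm p+\mathrm d}-\mu_{\mathrm d}}{\sigma^2_{\mathrm p+\mathrm d}-\sigma^2_{\mathrm d}},$$

formed from the output means and variances with and without light. The brightness of the source need not be known. Hendrickson [8] constructed an estimator of $g$ and studied how many frames it needs at low illumination.

The reason for working at low illumination is that many pixels are nonlinear. The broader aim, described in [8, §3.1], is to measure the transfer function $\mathcal T$ from the digital output alone. The procedure reviewed there assumes that the pixel is linear near darkness, measures $g$ in that region, and extends the result using known illumination ratios. We ask whether these two assumptions can be dropped, and at what cost in frames.

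We model the output as

$$X=\mathcal T(K+\sigma Z),\qquad K\sim\operatorname{Poisson}(\mu),\quad Z\sim\mathcal N(0,1),\tag{1}$$

where $K$ and $Z$ are independent and $\mathcal T$, $\sigma$ and $\mu$ are all unknown. Thus the read noise enters before the nonlinearity. Theorem 1 shows that the distributions of two image stacks identify all three unknowns when $\mathcal T$ is continuous and strictly increasing.

Theorem 2, the main result, gives the least number of frames for measuring $\sigma\in[s/2,s]$ with relative error $\varepsilon$. Under the assumptions of Section 3.1, as $s\to\infty$ and $\varepsilon\to0$, this number is asymptotic to the following.

| | Linear source, unknown scale | Unknown source response |
|---|---|---|
| **Linear pixel** | $9/(2\varepsilon^2)$ | $9/(2\varepsilon^2)$ |
| **Unknown monotone pixel** | $9/(2\varepsilon^2)$ | $8s^2/(3\varepsilon^2)$ |

To first order, either nonlinearity alone costs nothing. Together they multiply the sample size by $16s^2/27$. In that case the same number of frames, to first order, also yields the whole DN-to-electron table from $s$ to $s^\kappa$ electrons, $2<\kappa<4$.

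The constant $8/3$ has a simple heuristic explanation. After a square-root transformation, changing the illumination does little except translate the distribution. A family of translates of a normal law would reveal nothing about the electron scale. What remains is a skewness of about $-3/(2\sigma)$ near darkness, and a sample skewness has variance about $6/N$. We prove that this much information can be extracted despite the unknown $\mathcal T$, and that no experiment extracts more.

Sections 1.1 and 1.2 give notation and background. Chapter 2 proves identifiability and develops the expansions and statistics that we need. Chapter 3 proves the lower bounds, constructs estimators attaining them, and deduces the optimal sample sizes.

## 1.1 Mathematical preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|V\|_p=(\mathsf E|V|^p)^{1/p}$. The Hermite polynomials $H_j=(-1)^j\phi^{(j)}/\phi$ satisfy $H_j'=jH_{j-1}$ and $\mathsf EH_j(Z)^2=j!$. Positive constants $c,C$ may change from line to line. They never depend on $s$, $\varepsilon$, the sample size or the unknown parameters. We ignore the rounding of stack sizes, which does not affect any limit.

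We use two published inequalities. The first is the Dvoretzky–Kiefer–Wolfowitz inequality [13]. If $\hat G$ is the empirical distribution function of $n$ independent observations from $G$, then

$$\mathsf P\big(\sup\nolimits_y|\hat G(y)-G(y)|>t\big)\le2e^{-2nt^2}.\tag{2}$$

The second is the van Trees inequality [7]. Suppose $N$ frames are recorded, each at a source setting chosen from the earlier frames, possibly with randomization. Suppose that, given its setting, a frame has a positive density depending smoothly on a parameter $\sigma$ in a compact interval $J$, with a score of mean zero and variance at most $I$. If $\tau$ is continuously differentiable and $\tau'\ge m>0$, then every estimator satisfies

$$\sup_{\sigma\in J}\mathsf E(\hat\tau-\tau(\sigma))^2\ge\frac{m^2}{NI+4\pi^2/|J|^2}.\tag{3}$$

Here $4\pi^2/|J|^2$ is the information of the squared-cosine prior on $J$. The information in the experiment is at most $NI$ because the scores of successive frames are martingale differences.

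## 1.2 Previous work

Sample sizes for linear pixels were studied by Beecken and Fossum [2], Janesick [12], Hendrickson [8], and Hendrickson, Haefner and Preece [10]. These works analyze particular estimators built from means and variances. Hendrickson and Haefner [9] use the electron lattice at sub-electron read noise, and leave nonlinear transfer as an open question.

The standard methods for nonlinear pixels are nonlinear compensation [12] and the nonlinear estimation method of Pain and Hancock [15], which are compared in [3]. Both use measured relative illumination. The idea of recovering a response curve from noise also has precedents. Centen [4] and Takamatsu, Matsushita and Ikeuchi [16] use the relation between signal and variance. Matsushita and Lin [14] use the skewness that a nonlinear response gives to symmetric noise. We know of no minimax lower bound, or matching procedure, for the nonlinear problem.

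Several statistical ideas below are borrowed. Square-root stabilization of Poisson noise is classical [1], and Efron [6] studied the extent to which one transformation can both normalize and stabilize a family. Eliminating an unknown monotone transformation by comparing probits at common thresholds is the basis of binormal ROC analysis [5, 11]. In the present problem the distributions being compared are also chosen by the experimenter, and the sharp constants depend on optimizing that choice.

# 2. The Poisson–Normal Family under an Unknown Transformation

## 2.1 Identifiability from two image stacks

Identifiability does not require large read noise, or even normal read noise. Call a noise variable $D$ *admissible* if it has a positive continuous density $f$ on $\mathbb R$ with $f(x-1)/f(x)\to0$ as $x\to-\infty$. Every finite mixture of normal laws is admissible.

**Theorem 1.** *Let $\mathcal T$ be continuous and strictly increasing, let $D$ be admissible, and let $K\sim\operatorname{Poisson}(\mu)$, $\mu>0$, be independent of $D$. Suppose a second such triple $(\tilde{\mathcal T},\tilde D,\tilde\mu)$ gives the same laws for $\mathcal T(D)$ and $\mathcal T(K+D)$. Then $\tilde\mu=\mu$, and there is an increasing homeomorphism $\beta$ of $\mathbb R$ such that*

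$$\beta(x+1)=\beta(x)+1,\qquad \mathcal T=\tilde{\mathcal T}\circ\beta,\qquad \tilde D\sim\beta(D).$$

*If $D$ and $\tilde D$ are centered normal, then their variances agree and $\tilde{\mathcal T}=\mathcal T$.*

*Proof.* Let $F,\tilde F$ be the distribution functions of $D,\tilde D$, and put $\beta=\tilde F^{-1}\circ F$. Then $\tilde D\sim\beta(D)$, and equality of the dark quantile functions gives $\mathcal T=\tilde{\mathcal T}\circ\beta$.

For $0<p<1$ define $S(p)=F(F^{-1}(p)-1)$. This function is strictly increasing, with $S(p)<p$ and $S'(0+)=0$. The probability that an illuminated output lies below the dark $p$-quantile is

$$R(p)=\sum_{k\ge0}\pi_kS^{k}(p),\qquad \pi_k=e^{-\mu}\mu^k/k!,$$

where $S^k$ is the $k$th iterate. Both triples give the same $R$. Since $R(p)/p\to e^{-\mu}$ as $p\to0$, we have $\tilde\mu=\mu$.

Choose $\lambda\in(0,1)$ with $e^{\lambda\mu}<2$, and choose $p_0$ such that $S',\tilde S'\le\lambda$ on $(0,p_0]$. Put $\delta=\sup_{p\le p_0}|S(p)-\tilde S(p)|/p$, which is finite. Replacing one factor of the iterate at a time gives

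$$|S^k(p)-\tilde S^k(p)|\le k\lambda^{k-1}\delta p,\qquad p\le p_0.$$

Subtracting the two expressions for $R$ now gives

$$\pi_1\delta\le\delta\sum_{k\ge2}k\lambda^{k-1}\pi_k=\pi_1\delta\,(e^{\lambda\mu}-1),$$

so $\delta=0$.

Let $(0,p_1)$ be the largest initial interval on which $S=\tilde S$, and suppose $p_1<1$. For $p\ge p_1$ close to $p_1$, both $S(p)$ and $\tilde S(p)$ lie in $(0,p_1)$. The strictly increasing function $\sum_{k\ge1}\pi_kS^{k-1}$ takes the value $R(p)-\pi_0p$ at both points, so they coincide. This contradicts maximality.

Hence $S=\tilde S$, which says that $\beta(x-1)=\beta(x)-1$. In the normal case $\beta(x)=\tilde\sigma x/\sigma$, so $\beta$ is the identity. ∎

**Remark 1.** Any such $\beta$ satisfies $\beta(K+D)=K+\beta(D)$, so further illumination levels cannot detect it. It changes the distance between any two signals by less than one electron.

## 2.2 Asymptotic expansions for large read noise

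From now on $F$ and $f$ are the distribution function and density of $W=K+\sigma Z$, and

$$r=\sqrt{\mu+\sigma^2}$$

is its standard deviation. Termwise calculation with the Poisson mixture gives

$$\partial_\mu f(w)=f(w-1)-f(w),\qquad \partial_\sigma f=\sigma f'',\qquad wf(w)=\mu f(w-1)-\sigma^2f'(w).\tag{4}$$

In this section $\sigma$ is sufficiently large and $\sigma\le r\le e^{\sigma^2/4}$. With $w=\mu+rz$, the symbol $O^*(b)$ denotes a quantity bounded by $Cb(1+|z|)^C$.

**Lemma 1.**

(i) *We have $\sup_z|F(\mu+rz)-\Phi(z)|\le C/r$ and $\sup_z|r^{j+1}f^{(j)}(\mu+rz)-\phi^{(j)}(z)|\le C/r$ for $0\le j\le4$.*

(ii) *For $|z|\le r^{1/4}$ and $0\le j\le4$,*

$$\frac{f^{(j)}(w)}{f(w)}=(-r)^{-j}H_j(z)+O^*(r^{-j-1}),\qquad \sup_{0\le v\le1}\frac{|f^{(j)}(w-v)|}{f(w)}=O^*(r^{-j}).$$

(iii) *Let $S(w)$ be a combination of $1$, $f(w-1)/f(w)$, $f'/f$ and $f''/f$ with coefficients bounded by $C(r+|w|)^2$. Suppose $S=aH_j(z)+O^*(b)$ for $|z|\le r^{1/4}$, where $j\le3$, $b\ge r^{-3}$ and $|a|\le Crb$. Then $\|S(W)\|_2=|a|\sqrt{j!}+O(b)$.*

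*Proof.* We prove (i) on the larger range $r\le e^{\sigma^2/2}$. The characteristic function of $(W-\mu)/r$ is

$$\chi(t)=\exp\{\mu(e^{it/r}-1-it/r)-\sigma^2t^2/(2r^2)\}.$$

For $|t|\le\pi r$, the exponent has real part at most $-2t^2/\pi^2$ and differs from $-t^2/2$ by at most $|t|^3/(6r)$. On this range, therefore,

$$|\chi(t)-e^{-t^2/2}|\le|t|^3e^{-2t^2/\pi^2}/(6r).$$

For $-1\le j\le4$ we also have

$$\int_{|t|>\pi r}|t|^j|\chi(t)|\,dt\le r^{j+1}\int_{|v|>\pi}|v|^je^{-\sigma^2v^2/2}\,dv\le Cr^5e^{-4\sigma^2}\le C/r.$$

Fourier inversion gives (i).

For (ii), let $|z|\le2r^{1/4}$ and $\lambda=z/r$. The density $\tilde f(x)\propto e^{\lambda x}f(x)$ is that of a $\operatorname{Poisson}(\mu e^\lambda)$ variable plus an independent $\mathcal N(\sigma^2\lambda,\sigma^2)$ variable. Its mean is $w+O(z^2)$ and its standard deviation is $r+O(|z|)$. Part (i), applied to $\tilde f$, gives

$$r^j\tilde f^{(j)}(w)/\tilde f(w)=\phi^{(j)}(0)/\phi(0)+O((1+z^2)/r).$$

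By Leibniz's rule,

$$r^jf^{(j)}(w)/f(w)=\partial_v^je^{-zv-v^2/2}\big|_{v=0}+O^*(1/r),$$

which is the first assertion. Moreover $f'/f=-\lambda+\tilde f'/\tilde f$ is bounded on this range. Hence $f(w-v)\le Cf(w)$ for $|z|\le r^{1/4}$ and $0\le v\le1$, and the second assertion follows.

For (iii), the three ratios are the conditional expectations, given $W=w$, of $e^{Z/\sigma-1/(2\sigma^2)}$, $-Z/\sigma$ and $H_2(Z)/\sigma^2$. Thus $\|S(W)\|_4\le Cr^4$. The cumulant of $(W-\mu)/r$ of order $i\ge3$ is $\mu/r^i$, so each of its moments is within $O(1/r)$ of the normal moment. In particular, the event $|z|>r^{1/4}$ has probability $O(r^{-A})$ for every fixed $A$. By Cauchy–Schwarz, it contributes $O(r^{-3})$ to $\|S(W)\|_2$. On its complement, the assumed expansion and the moment estimates give the result. ∎

The next lemma quantifies how close the square-root scale comes to a location family. For bounded $z$, define $q=q(r,\sigma,z)>0$ by

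$$F(q^2-\sigma^2)=\Phi(z),\qquad \mu=r^2-\sigma^2.$$

**Lemma 2.** *Uniformly for $z$ in a fixed bounded interval,*

$$q=r+\tfrac12z+O(r^{-1}),\qquad \partial_zq=\tfrac12+O(r^{-1}),\qquad \partial_rq=1+O(r^{-2}),\qquad \partial_\sigma q=O(r^{-2}).$$

*Proof.* Put $w=F^{-1}(\Phi(z))$, so that $q^2=w+\sigma^2$. Lemma 1(i) gives $w=\mu+rz+O(1)$ and $\partial_zw=\phi(z)/f(w)=r+O(1)$. These imply the first two statements.

By (4) and Lemma 1(ii),

$$\partial_\mu F=F(w-1)-F(w)=-f+\tfrac12f'+O(r^{-2})f.$$

At fixed $\sigma$, implicit differentiation gives

$$\partial_rw=2r-rf'/f+O(r^{-1})=2q+O(r^{-1}).$$

At fixed $r$, the derivative of $F$ with respect to $\sigma$ is $-2\sigma\,\partial_\mu F+\sigma f'=2\sigma f\,(1+O(r^{-2}))$. Hence $\partial_\sigma w=-2\sigma+O(\sigma r^{-2})$. Differentiating $q^2=w+\sigma^2$ gives the last two statements. ∎

## 2.3 The statistics $\Lambda_0$ and $\Lambda_1$

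Our experiments use a *ladder*, meaning a long sequence of closely spaced illumination levels. In the limit its rungs have the laws $\mathcal N(jd,1)$, $0\le j\le k$. We observe their distribution functions at thresholds $\xi_1<\dots<\xi_m$.

Suppose the thresholds move at rates $\dot x_i$, the means move at rates $\dot a_j$ with $\dot a_0=0$, and the variance of rung $j$ moves at rate $jd\,\dot\theta$. The array of probabilities then moves at the rate

$$\dot p_{ji}=\phi(\xi_i-jd)\big\{\dot x_i-\dot a_j-\tfrac12\dot\theta\,jd\,(\xi_i-jd)\big\}.\tag{5}$$

The linear map (5) is injective when $m\ge2$ and $k\ge1$. Indeed, row $0$ determines $\dot x$, two entries of row $1$ then determine $\dot\theta$, and $\dot a$ follows.

**Lemma 3.** *For every $\eta\in(0,1/4)$ there are $d$, $k$, thresholds $\xi_i$, positive fractions $\nu_0,\dots,\nu_k$ summing to one, and linear functionals $\Lambda_0,\Lambda_1$ with the following properties.*

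(i) *For every array (5), $\Lambda_1\dot p=\dot\theta$. If $\dot\theta=0$, then $\Lambda_0\dot p=\dot a_k/(kd)$.*

(ii) *Let $\hat p_{ji}$ be the empirical distribution function at $\xi_i$ of $\nu_jn$ observations from $\mathcal N(jd,1)$, all observations being independent. Then, with an absolute constant $C$,*

$$n\operatorname{Var}\Lambda_0\hat p\le\tfrac12+C\eta,\qquad n\operatorname{Var}\Lambda_1\hat p\le\tfrac83+C\eta.$$

*Proof.* Let $d\le1$, let $\delta>0$ be such that $d/(2\delta)$ is an integer, and let $R>1$. Take as thresholds the points of $\delta\mathbb Z\cap[-R,kd+R]$. For $l\in\{0,1\}$ and $v\in\delta\mathbb Z$, put

$$m_l(v)=\delta v^l\phi(v)\mathbf 1_{|v|\le R},\qquad M_l=\sum_vv^lm_l(v).$$

Then $M_l\to1$ as $\delta\to0$ and $R\to\infty$. Define

$$S_l(p)=\sum_{j=0}^{k-1}\sum_im_l\big(\xi_i-(j+\tfrac12)d\big)\left[\frac{p_{ji}}{\phi(\xi_i-jd)}-\frac{p_{j+1,i}}{\phi(\xi_i-(j+1)d)}\right],$$

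and set $\Lambda_0=S_0/(kdM_0)$ and $\Lambda_1=2S_1/(kdM_1)$. For the array (5), the bracket equals

$$\dot a_{j+1}-\dot a_j+\tfrac12\dot\theta d\,(\xi_i-(2j+1)d).$$

Since $m_1$ is odd, (i) follows.

The statistic $S_l(\hat p)$ is a sum of sample averages, one for each rung. Up to an additive constant, the term belonging to the observation $jd+Z$ is a Riemann sum bounded by $Ce^{|Z|}$. As $\delta\to0$ and $R\to\infty$, it converges in $L^2$ to

$$V_j=-\int_0^Z\frac{\mathbf 1_{j<k}\,(v-\frac d2)^l\phi(v-\frac d2)-\mathbf 1_{j>0}\,(v+\frac d2)^l\phi(v+\frac d2)}{\phi(v)}\,dv.$$

The variances of $V_0$ and $V_k$ are bounded by an absolute constant. For an interior rung, dominated convergence gives

$$V_j/d\longrightarrow-\int_0^ZH_{l+1}(v)\,dv\quad\text{in }L^2\text{ as }d\to0.$$

The variance of this limit is $\tau_l=(l+2)!/(l+2)^2$, so $\tau_0=1/2$ and $\tau_1=2/3$.

Choose $d$ so that the interior variances are below $(\tau_l+\eta)d^2$. Next choose $k$ with $kd\ge1/\eta$, and then take $\delta$ small and $R$ large. Give each end rung the fraction $\eta$ and divide the rest equally. Then

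$$n\operatorname{Var}\frac{S_l(\hat p)}{kd}\le\frac{\tau_l+\eta}{1-2\eta}+\frac{C}{\eta(kd)^2}\le\tau_l+C\eta,$$

which proves (ii). ∎

The bias of a normal approximation would not shrink with the sample size. We therefore apply these functionals to exact probabilities, using the following inversion lemma.

**Lemma 4.** *Let $D$ be an injective linear map between Euclidean spaces, and let $\Lambda$ be a linear functional with $\Lambda Dt=t_1$ for all $t$. Let $p$ be continuously differentiable on the closed ball $\mathcal B$ of radius $2\rho$ about $\vartheta_0$, with $\|p'-D\|\le\delta$ there. If $\delta$ is small enough in terms of $D$ and $\Lambda$, there is an estimator $\hat\vartheta=\hat\vartheta(\hat p)\in\mathcal B$ with the following property. Whenever $|\vartheta-\vartheta_0|\le\rho$ and $\|\hat p-p(\vartheta)\|_4\le C_0n^{-1/2}$,*

$$\|\hat\vartheta_1-\vartheta_1\|_2\le\|\Lambda(\hat p-p(\vartheta))\|_2+C\big(\delta n^{-1/2}+\rho^{-1}n^{-1}\big).$$

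*The constant $C$ depends only on $D$, $\Lambda$ and $C_0$.*

*Proof.* Take a left inverse of $D$ and replace its first row by $\Lambda$. The result $A$ is still a left inverse. Let $\hat\vartheta$ minimize $|Ap(t)-A\hat p|$ over $\mathcal B$. Put $e=A(\hat p-p(\vartheta))$, and assume $\|A\|\delta\le1/2$.

If $|e|\le\rho/2$, the map $t\mapsto t-Ap(t)+A\hat p$ is a contraction of the ball $|t-\vartheta|\le2|e|$ into itself. Since $Ap$ is injective on $\mathcal B$, the fixed point is $\hat\vartheta$. It satisfies $|\hat\vartheta-\vartheta-e|\le2\|A\|\delta|e|$.

If $|e|>\rho/2$, then $|\hat\vartheta-\vartheta-e|\le3\rho+|e|\le14|e|^2/\rho$. Taking $L^2$ norms of the first coordinate proves the claim. ∎

# 3. Photon Transfer Estimation for Nonlinear Pixels

## 3.1 Noise model

Fix constants $B>1$ and $\kappa\in(2,4)$. The experimenter controls a source setting $u\in[0,e^s]$. Given the past, a frame at setting $u$ has the law (1) with $\mu=\ell(u)$.

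**Definition 1.** An *instrument* is a triple $(\sigma,\mathcal T,\ell)$ such that:

1. $s/2\le\sigma\le s$;
2. $\mathcal T:\mathbb R\to\mathbb R$ is nondecreasing and is constant on no interval longer than $\sqrt s$;
3. $\ell$ is differentiable, $\ell(0)=0$, and $B^{-1}\le\ell'\le B$.

The *pixel is linear* if $\mathcal T$ is affine. The *source is linear* if $\ell(u)=\gamma u$ for an unknown constant $\gamma$.

Only $s$, $B$ and $\kappa$ are known. No smoothness of $\mathcal T$ is assumed, and condition 2 permits quantization. For large $s$, the results of Section 2.2 apply at every setting.

The *conversion table* is

$$\mathcal W(y)=\sup\{w:\mathcal T(w)\le y\}.$$

If DN are counted from the dark level $\mathcal T(0)$, then $\mathcal W(y)/y$ is the conversion gain at signal $y$. It has the same relative error as the table.

**Definition 2 (Optimal sample sizes).** Consider all procedures that record $N$ frames at adaptively chosen settings. Let $N^{\rm opt}_{\rm read}$ be the least $N$ for which some procedure satisfies

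$$\|\hat\sigma/\sigma-1\|_2\le\varepsilon$$

for every instrument. Let $N^{\rm opt}_{\rm table}$ be the least $N$ for which some procedure satisfies

$$\Big\|\sup_{y:\ s\le\mathcal W(y)\le s^\kappa}\big|\hat{\mathcal W}(y)/\mathcal W(y)-1\big|\Big\|_2\le\varepsilon\tag{6}$$

for every instrument.

Three consequences of the model will be used repeatedly. First, the output at a given setting has distribution function $G=F\circ\mathcal W$. Hence

$$\sqrt{\mathcal W(y)+\sigma^2}=q(r,\sigma,z),\qquad z=\Phi^{-1}(G(y)),\tag{7}$$

whenever $z$ is bounded. Second, let $r'$ and $z'$ belong to another setting and the same $y$. If $z$ and $r'-r$ are bounded, then Lemma 2 and the monotonicity of quantiles show that $z'$ is bounded and

$$z-z'=2(r'-r)+O(1/s).\tag{8}$$

Third, every atom of $G$ has mass at most $\sqrt s/\sigma$. An empirical $p$-quantile $\hat y$ therefore satisfies

$$|G(\hat y)-p|\le\sup|\hat G-G|+2/\sqrt s.\tag{9}$$

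## 3.2 Lower bounds

We first construct a family of instruments in which a change of read noise is almost completely hidden by changes in the pixel and the source.

**Proposition 1.** *As $s\to\infty$ and $\varepsilon\to0$, both $N^{\rm opt}_{\rm read}$ and $N^{\rm opt}_{\rm table}$ are at least $(8/3-o(1))s^2/\varepsilon^2$. This remains true if $\mathcal T$ and $\ell$ are known to be smooth with derivatives in $[1-\delta,1+\delta]$, provided $\delta/\varepsilon\to\infty$.*

*Proof.* Let $\eta\to0$ with $\eta/\varepsilon\to\infty$, and let $\sigma$ range over $J=[(1-\eta)s,s]$. Define the source by

$$\ell_\sigma(u)=\big(\sqrt{u+s^2}-s+\sigma\big)^2-\sigma^2.$$

Then $1-\eta\le\ell_\sigma'\le1$, and $d\mu/d\sigma=2(r-\sigma)$ at each fixed setting.

Fix a smooth nondecreasing function $\omega$ with $\omega(v)=\sqrt v$ for $v\ge1/2$ and $\omega(v)=1/2$ for $v\le0$. Put

$$h_\sigma(w)=2\sigma\{\omega(1+w/\sigma^2)-1\}+\frac1{4\sigma\,\omega(1+w/\sigma^2)}.$$

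Since $|h_\sigma'|\le C/\sigma$, the equation $\partial_\sigma\psi_\sigma=h_\sigma\circ\psi_\sigma$ with $\psi_s(y)=y$ defines increasing diffeomorphisms of $\mathbb R$. They satisfy $|\log\psi_\sigma'|\le C\eta$. Let $\mathcal T_\sigma=\psi_\sigma^{-1}$.

These triples are instruments once $\eta$ is small. They also satisfy the extra restriction in the statement if we take $\eta=\min(c\delta,\sqrt\varepsilon)$.

The output distribution function is $F(\psi_\sigma(y))$. Write $h=h_\sigma$. By (4), the score of a frame, as a function of $w=\psi_\sigma(y)$, is the function $S$ given by

$$Sf=2(r-\sigma)\{f(w-1)-f(w)\}+\sigma f''+(hf)'.\tag{10}$$

The right side integrates to zero, so the score has mean zero.

We expand (10) for $v=w-\mu=rz$ with $|z|\le r^{1/4}$. By Taylor's theorem and Lemma 1(ii), its first two terms sum to

$$-2(r-\sigma)f'+rf''-\tfrac13(r-\sigma)f'''+O^*(r^{-3})f.$$

On this range $h=2(\sqrt{r^2+v}-\sigma)+1/(4\sqrt{r^2+v})$. Thus

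$$h=2(r-\sigma)+\frac vr-\frac{v^2}{4r^3}+\frac1{4r}+O^*(r^{-2}),$$

and the derivative of the remainder is $O^*(r^{-3})$. The last identity in (4) gives

$$(vf)'=\mu\{f'(w-1)-f'(w)\}-\sigma^2f''=-r^2f''+\tfrac12\mu f'''+O^*(r^{-2})f.$$

When these expansions are substituted in (10), the terms $2(r-\sigma)f'$ and $rf''$ cancel. What remains is

$$Sf=\Big(\frac\mu{2r}-\frac{r-\sigma}3\Big)f'''-\frac{(v^2f)'}{4r^3}+\frac{f'}{4r}+O^*(r^{-3})f.$$

After division by $f$, the second and third terms contribute $H_3(z)/(4r^2)+O^*(r^{-3})$. Put $t=\sigma/r$, so that $\mu=r^2(1-t^2)$. We obtain

$$S=\frac{1-4t+6t^2}{12r^2}\,H_3(z)+O^*(r^{-3}).$$

By Lemma 1(iii), the information $I=\mathsf ES(W)^2$ satisfies

$$\sigma^4I=\frac{t^4(1-4t+6t^2)^2}{24}+O(1/s),\tag{11}$$

uniformly in the setting. The function $t^2(1-4t+6t^2)$ has derivative $2t(1-6t+12t^2)$, which is positive for $t>0$. It therefore increases from $0$ to $3$ on $[0,1]$. Hence $I\le(3/8+o(1))s^{-4}$ at every setting.

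Inequality (3) with $\tau(\sigma)=\sigma$ shows that relative error $\varepsilon$ requires

$$\varepsilon^2s^2\ge\Big\{\frac{(3+o(1))N}{8s^4}+\frac{4\pi^2}{\eta^2s^2}\Big\}^{-1}.$$

Since $\eta^{-2}=o(\varepsilon^{-2})$, this is the bound for $N^{\rm opt}_{\rm read}$.

For the table, take $\tau(\sigma)=\mathcal W(2s)=\psi_\sigma(2s)$. We have $h_\sigma(w)=w/\sigma+O(1/s)$ for $|w|\le3s$. It follows that $\tau=(2+o(1))s$ and $\tau'=2+o(1)$ on $J$. The point $y=2s$ is therefore covered by (6), and (3) gives the same bound. ∎

**Remark 2.** The quantity $t^2$ is the ratio $\zeta$ of dark to illuminated variance used in [8], here measured in electrons. The leading term of (11) is $\zeta^2(1-4\sqrt\zeta+6\zeta)^2/24$. It is largest near darkness and vanishes in the shot noise limit $\zeta\to0$. Low illumination is thus favored even though no linear region has been assumed.

**Proposition 2.** *If both the pixel and the source are known to be linear, then $N^{\rm opt}_{\rm read}\ge(9/2-o(1))/\varepsilon^2$ as $s\to\infty$ and $\varepsilon\to0$.*

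*Proof.* On the same interval $J$, let $\gamma=(\sigma/s)^{2/3}$, $\ell(u)=\gamma u$ and $\mathcal T(w)=w/\gamma$. By (4), the score satisfies

$$\begin{aligned}\sigma Sf&=\tfrac23\mu\{f(w-1)-f(w)\}+\sigma^2f''+\tfrac23(wf)'\\&=\tfrac23\mu\{f(w-1)-f(w)+f'(w-1)\}+\tfrac13\sigma^2f''.\end{aligned}$$

For $|z|\le r^{1/4}$, the last expression in braces is $-\frac12f''+O^*(r^{-3})f$. Thus $\sigma S=\frac13(2\zeta-1)H_2(z)+O^*(1/r)$, where $\zeta=\sigma^2/r^2\in(0,1]$. Lemma 1(iii) gives $\sigma^2I\le2/9+O(1/s)$, and (3) applies as before. ∎

## 3.3 The estimator $\hat\sigma$

To use Lemma 3 we must place the rungs and thresholds approximately, without knowing $\ell$ or $\mathcal T$. A pilot experiment does this.

**Lemma 5.** *Fix $M,\rho>0$. Record $n$ frames at each of two settings $u<u'$ for which $b=2(r'-r)\le M$. Let $\hat y(x)$ be the empirical $\Phi(x)$-quantile of the first stack, and let $\hat G'$ be the empirical distribution function of the second. For large $s$, outside an event of probability at most $4e^{-cn}$,*

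$$\sup_{|x|\le M}\Big|2\Big(\sqrt{\mathcal W(\hat y(x))+\sigma^2}-r\Big)-x\Big|\le\rho,\qquad \big|\Phi^{-1}(\hat G'(\hat y(0)))+b\big|\le\rho.$$

*Proof.* By (2), outside such an event both empirical distribution functions are within any prescribed constant of the true ones. The first bound follows from (9), (7) and Lemma 2. The second follows from (9) and (8). ∎

**Proposition 3.** *For every $\eta\in(0,1/4)$ there are $s_0,N_0$ with the following property. For all $s\ge s_0$ and $N\ge N_0$, some $N$-frame procedure gives $\hat\sigma\in[s/2,s]$ such that, for every instrument,*

$$\mathsf E(\hat\sigma/\sigma-1)^2\le(\tfrac83+C\eta)\,s^2/N.$$

*The constant $C$ is absolute.*

*Proof.* Fix the ladder of Lemma 3.

*The exact model.* Put $\theta=1/\sigma$ and $a=\mu/\sigma$. By Fourier inversion, the distribution function of $W/\sigma$ is

$$\Psi(x,a,\theta)=\Phi(x)-\frac1{2\pi}\int\frac{e^{-itx-t^2/2}}{it}\Big[\exp\Big\{a\,\frac{e^{i\theta t}-1}\theta\Big\}-1\Big]dt.$$

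The quotient $(e^{i\theta t}-1)/\theta$ is smooth in $\theta$, and its real part has modulus at most $|\theta|t^2/2$. The formula therefore defines a smooth real function on $|a\theta|<1/2$, including $\theta\le0$. At $\theta=0$,

$$\Psi=\Phi(x-a),\qquad \partial_\theta\Psi=-\tfrac12a(x-a)\phi(x-a).$$

Given settings $u_0=0,u_1,\dots,u_k$ and output thresholds $y_i$, put

$$a_j=\ell(u_j)/\sigma,\qquad x_i=\mathcal W(y_i)/\sigma,\qquad \vartheta=(\theta,a_1,\dots,a_k,x_1,\dots,x_m).$$

The probability that a frame at $u_j$ is at most $y_i$ is exactly $p_{ji}(\vartheta)=\Psi(x_i,a_j,\theta)$. At $\vartheta_0=(0,d,\dots,kd,\xi_1,\dots,\xi_m)$, the differential of $p$ is the injective map (5).

Lemma 4 therefore applies with $\Lambda=\Lambda_1$ on a ball of radius $2\rho$ about $\vartheta_0$, and its $\delta$ tends to zero with $\rho$. The moment condition in that lemma holds for empirical frequencies, because the fractions $\nu_j$ are fixed. The covariance matrix of $\sqrt n\,\hat p$ is a continuous function of $p$.

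Combining this with Lemma 3(ii), we can fix $\rho$ so that, for large $n$, a ladder of $n$ frames gives

$$\mathsf E(\hat\theta-\theta)^2\le(\tfrac83+C\eta)/n\qquad\text{whenever }|\vartheta-\vartheta_0|\le\rho.\tag{12}$$

*The pilot.* Fix a small $\beta>0$. Record $\sqrt N$ frames at each of the settings $0,\beta s,2\beta s,\dots$, up to the first one exceeding $Bkds$. The number of these settings is a constant. The corresponding values of $a$ are bounded, reach $kd$, and have gaps at most $2B\beta$.

Since $a=b+b^2/(4\sigma)$ for $b=2(r-\sigma)$, Lemma 5 with $u=0$ estimates each of these values to any prescribed accuracy. For $j\ge1$, let $u_j$ be the setting whose estimate is nearest to $jd$. Let $y_i$ be the empirical $\Phi(\xi_i)$-quantile of the dark stack. Since $\Phi(x_i)$ is the dark probability of $X\le y_i$, (9) and (2) control $x_i-\xi_i$.

If $\beta$ is small and $s$ is large, it follows that $|\vartheta-\vartheta_0|\le\rho$ outside an event of probability $O(e^{-c\sqrt N})$.

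*The estimate.* Use the remaining $n=N-O(\sqrt N)$ frames on this ladder. Conditionally on a successful pilot, (12) holds. Project $\hat\theta$ onto $[1/s,2/s]$, which cannot increase its error, and put $\hat\sigma=1/\hat\theta$. Pilot failure contributes $o(1/N)$ to $\mathsf E(\hat\theta-\theta)^2$. Finally,

$$|\hat\sigma/\sigma-1|=\hat\sigma\,|\hat\theta-\theta|\le s\,|\hat\theta-\theta|.\qquad∎$$

## 3.4 The estimator $\hat{\mathcal W}$

Once $\sigma$ has been estimated, overlapping stacks carry the electron scale up through the dynamic range. The $O(r^{-2})$ terms in Lemma 2 are summable along such a chain, and this keeps the relative error from growing.

**Proposition 4.** *Suppose $\hat\sigma\in[s/2,s]$ satisfies $\|\hat\sigma/\sigma-1\|_2\le\varepsilon\le1$. As $s\to\infty$, a further $o(s^2/\varepsilon^2)$ frames give an estimator $\hat{\mathcal W}$ for which the left side of (6) is at most $(1+o(1))\varepsilon$. Both statements are uniform in $\varepsilon$ and in the instrument.*

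*Proof.* *The design.* Use the settings $u_j=2js+j^2$ for $0\le j\le L=\lceil\sqrt{2B}\,s^{\kappa/2}\rceil$. Record $n=\lceil s^{1-\kappa/4}\varepsilon^{-2}\rceil$ frames at each. The total is $O(s^{1+\kappa/4}\varepsilon^{-2})=o(s^2/\varepsilon^2)$. The bounds on $\ell'$ give

$$r_0=\sigma,\qquad c\le r_{j+1}-r_j\le C,\qquad \ell(u_L)\ge2s^\kappa.$$

Let $G_j$ and $\hat G_j$ be the true and empirical distribution functions of stack $j$, and put $\Delta=\max_j\sup|\hat G_j-G_j|$. By (2),

$$\mathsf P(\Delta>t)\le2(L+1)e^{-2nt^2},\qquad \mathsf E\Delta^2\le Cn^{-1}\log s=o(\varepsilon^2).\tag{13}$$

*The estimator.* Let $y_j$ be the empirical median of stack $j$. Put

$$\hat z_j=\Phi^{-1}(\hat G_j(y_j)),\qquad \hat z_j'=\Phi^{-1}(\hat G_{j+1}(y_j)),$$

and define $z_j,z_j'$ in the same way from the true distribution functions. Starting from $\hat r_0=\hat\sigma$, determine $\hat r_{j+1}\in[\hat\sigma,s^3]$ from

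$$q(\hat r_{j+1},\hat\sigma,\hat z_j')=q(\hat r_j,\hat\sigma,\hat z_j).\tag{14}$$

By (7), the same equation holds exactly with all hats removed. Given $y$, let $j$ be the largest index with $y_j\le y$, and set

$$\hat q=q\big(\hat r_j,\hat\sigma,\Phi^{-1}(\hat G_j(y))\big),\qquad \hat{\mathcal W}(y)=\hat q^{\,2}-\hat\sigma^2.$$

Project this value onto $[s,s^\kappa]$. Use the value $s$ if any step is undefined.

*Propagation of error.* Fix a small constant $\delta_0$. The relative error is always at most $s^\kappa$. By (13), the event $\Delta>\delta_0$ therefore contributes $o(\varepsilon^2)$ to its second moment. From now on assume $\Delta\le\delta_0$.

By (9) and (8), $|z_j|<1$ and $c\le z_j-z_j'\le C$. The estimated probits differ from the true ones by $O(\Delta)$, so $c\le\hat z_j-\hat z_j'\le C$ as well. By Lemma 2 and induction, (14) has a unique solution, and $c\le\hat r_{j+1}-\hat r_j\le C$. In particular, $r_j$ and $\hat r_j$ are both comparable to $s+j$.

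Put $E_j=\hat r_j-r_j$, so that $E_0=\hat\sigma-\sigma$. For bounded $z$ and $\hat z$, Lemma 2 and the mean value theorem give

$$q(\hat r_j,\hat\sigma,\hat z)-q(r_j,\sigma,z)=E_j+O\Big(\frac{|E_j|+|E_0|}{(s+j)^2}+|\hat z-z|\Big).\tag{15}$$

Put $\Gamma=|E_0|/s^2+\Delta$. Applying (15) to both sides of (14) gives

$$|E_{j+1}-E_0|\le\big(1+C(s+j)^{-2}\big)|E_j-E_0|+C\Gamma.$$

The product of the factors $1+C(s+j)^{-2}$ is bounded. Hence

$$|E_j-E_0|\le Cj\Gamma.\tag{16}$$

*The error in the table.* Suppose $s\le\mathcal W(y)\le s^\kappa$. Since $\mathcal W(y_0)<s$ and $\mathcal W(y_L)>s^\kappa$, the selected index satisfies $j<L$ and $y_j\le y<y_{j+1}$. By (8), $\Phi^{-1}(G_j(y))$ is bounded. Write $q=\sqrt{\mathcal W(y)+\sigma^2}$. Equations (7), (15) and (16) give

$$\hat q-q=E_0+O((j+1)\Gamma).$$

We also have $q-\sigma\ge cj-C$ and $q-\sigma\ge\sqrt{s+\sigma^2}-\sigma\ge1/3$. Together these give $q-\sigma\ge c(j+1)$. Consequently

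$$\frac{\hat q-\hat\sigma}{q-\sigma}=1+O(\Gamma),\qquad \frac{\hat q+\hat\sigma}{q+\sigma}=1+\frac{2E_0}{q+\sigma}+O(\Gamma).$$

Multiply these two expressions, using $q\ge\sigma\ge|E_0|$ and $\Gamma\le1$. Uniformly in $y$,

$$|\hat{\mathcal W}(y)/\mathcal W(y)-1|\le|\hat\sigma/\sigma-1|+C\Gamma.$$

Finally, $\|\Gamma\|_2=o(\varepsilon)$ by the hypothesis and (13). ∎

## 3.5 Estimation with a linear source or a linear pixel

A linear source makes the spacing of a ladder informative. A bright ladder then measures the scale of the source, and a dark ladder measures the read noise in source units. The first of these steps is a threshold-based counterpart of the signal-to-noise argument in [15].

**Proposition 5.** *Suppose that the source is known to be linear, or that the pixel is. For every $\eta\in(0,1/4)$ and all sufficiently large $s$ and $N$, some $N$-frame procedure satisfies*

$$\mathsf E(\hat\sigma/\sigma-1)^2\le(\tfrac92+C\eta)/N$$

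*for every such instrument. The constant $C$ is absolute.*

*Proof.* Put $U=s^\kappa$, so that $\sigma^2/U\to0$.

*Linear source.* Let $\ell(u)=\gamma u$, and fix the ladder of Lemma 3. Apply Lemma 5, with $\sqrt N$ frames per setting, to the pairs $(0,s)$ and $(U,U+\sqrt U)$. Their values of $b$ are $\gamma s/\sigma+o(1)$ and $\sqrt\gamma+o(1)$.

We obtain pilot estimates $\sigma_*\in[s/2,s]$ and $\gamma_*\in[B^{-1},B]$. Outside an event of probability $O(e^{-c\sqrt N})$, their relative errors are below any prescribed constant. Write $\sigma=\sigma_*e^\alpha$ and $\gamma=\gamma_*e^\beta$.

Use a dark ladder and a bright ladder, with settings

$$u_j=jd\,\sigma_*/\gamma_*\qquad\text{and}\qquad u_j=U+jd\sqrt{U/\gamma_*},\qquad 0\le j\le k.$$

For each ladder, take the thresholds $y_i=\hat y(\xi_i)$ from the pilot stack at its lowest setting. Parametrize them by $x_i=2(\sqrt{\mathcal W(y_i)+\sigma^2}-r_0)$. Let $\vartheta$ consist of $\alpha$, $\beta$ and both sets of $x_i$. Let $\vartheta_0$ have $\alpha=\beta=0$ and $x_i=\xi_i$. By Lemma 5, a successful pilot gives $|\vartheta-\vartheta_0|\le\rho$, for any prescribed $\rho>0$.

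By (7), the exact probabilities are $p_{ji}=\Phi(z_{ji})$, where $z_{ji}$ solves

$$2q(r_j,\sigma,z)-2r_j=x_i-b_j,\qquad b_j=2(r_j-r_0)=\frac{2\gamma(u_j-u_0)}{r_j+r_0}.$$

The derivatives of $r_j$ and $\sigma$ with respect to $\alpha$ and $\beta$ are at most $r_j$. By Lemma 2, the left side therefore converges to $z$ in $C^1$, as a function of $(\alpha,\beta,z)$, when $s\to\infty$. Also in $C^1$,

$$b_j\to jd\,e^{\beta-\alpha}\quad\text{(dark ladder)},\qquad b_j\to jd\,e^{\beta/2}\quad\text{(bright ladder)}.$$

These limits are uniform in the pilot estimates. By implicit differentiation, $p_{ji}$ converges in $C^1$ near $\vartheta_0$ to $\Phi(x_i-\lim b_j)$.

On each ladder, the differential of this limit at $\vartheta_0$ is (5) with $\dot\theta=0$. The value of $\dot a_j$ is $jd(\dot\beta-\dot\alpha)$ on the dark ladder and $jd\dot\beta/2$ on the bright ladder. The combined differential is injective, and the functional

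$$\Lambda=2\Lambda_0^{\rm bright}-\Lambda_0^{\rm dark}$$

recovers $\dot\alpha$ from it.

Give the bright ladder two thirds of the remaining $n$ frames and the dark ladder one third. By Lemma 3(ii) and continuity of the covariances, for small $\rho$ and large $s$,

$$n\operatorname{Var}\Lambda\hat p\le4\cdot\frac{1/2}{2/3}+\frac{1/2}{1/3}+C\eta=\frac92+C\eta.$$

Lemma 4 gives $\hat\alpha$ with $n\,\mathsf E(\hat\alpha-\alpha)^2\le9/2+C\eta$, conditionally on a successful pilot. Put $\hat\sigma=\sigma_*e^{\hat\alpha}$. Its relative error is at most $e^{3\rho}|\hat\alpha-\alpha|$ if the pilot succeeds, and is bounded otherwise. Taking $\rho\le\eta$ gives the claim.

*Linear pixel.* Here the classical estimator suffices. Record $2N/3$ frames at $U$ and $N/3$ in the dark. Let $\bar X,\bar Y$ be the two sample means and $\hat X,\hat Y$ the two sample variances. Define $\hat\sigma$ by projecting

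$$\hat Y^{1/2}\,\frac{\bar X-\bar Y}{\hat X-\hat Y}$$

onto $[s/2,s]$. Replacing each statistic in this expression by its expectation gives exactly $\sigma$.

Let $e_1,e_2,e_3$ be the relative errors of $\hat Y$, $\bar X-\bar Y$ and $\hat X-\hat Y$. The standardized moments of $W$ converge to the normal ones, and $\sigma^2/\ell(U)\to0$. The variances of $e_1,e_2,e_3$ are therefore $(6+o(1))/N$, $o(1/N)$ and $(3+o(1))/N$. Their covariances are $o(1/N)$, and their fourth moments are $O(N^{-2})$.

If $|e|\le1/2$, the relative error before projection is $e_1/2+e_2-e_3+O(|e|^2)$. The event $|e|>1/2$ has probability $O(N^{-2})$, and the relative error after projection is bounded. The mean squared relative error is thus at most $(9/2+o(1))/N$. ∎

## 3.6 Optimal sample sizes

**Theorem 2.** *Fix $B>1$ and $\kappa\in(2,4)$, and consider the instruments of Definition 1. Let $s\to\infty$ and $\varepsilon\to0$, at arbitrary relative rates.*

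(i) *If neither the pixel nor the source is assumed linear, then*

$$N^{\rm opt}_{\rm read}\sim N^{\rm opt}_{\rm table}\sim\frac{8s^2}{3\varepsilon^2}.$$

*The same holds if $\mathcal T$ and $\ell$ are known to be smooth with derivatives in $[1-\delta,1+\delta]$, provided $\delta/\varepsilon\to\infty$.*

(ii) *If the pixel is known to be linear, or the source is, or both are, then*

$$N^{\rm opt}_{\rm read}\sim\frac9{2\varepsilon^2}.$$

*Proof.* Proposition 1 gives the lower bounds in (i). Proposition 3, with $\eta$ arbitrarily small, gives the upper bound for $N^{\rm opt}_{\rm read}$. For the table, first estimate $\sigma$ with relative error $(1-\eta)\varepsilon$ and then apply Proposition 4.

In (ii), the family used in Proposition 2 belongs to each of the three classes, and Proposition 5 gives the matching upper bound. ∎

# 4. Conclusions

In the model (1), a nonlinear pixel can be calibrated in electrons from its own output, with no linear region and no measured illumination ratios. Two stacks suffice for identification of a continuous, strictly increasing transfer function. For large read noise and small target error, the optimal experiment uses about $8s^2/(3\varepsilon^2)$ frames. Our construction spends almost all of them on a ladder of overlapping levels near darkness, and extends the table into the shot-noise-limited range with the few that remain.

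Theorem 2 also measures the value of prior knowledge. For read noise, an exactly linear source is as useful, to first order, as an exactly linear pixel. Approximate linearity of both gives no first-order saving when its tolerance is much larger than the precision sought.

The sample sizes are asymptotic. We have not computed how large $s$ and $N$ must be, and the pilot stage was designed for the proof rather than for economy. The model excludes drift and any noise added after the nonlinearity, apart from quantization. Optimal sample sizes in those settings, and for the non-normal noise allowed in Theorem 1, are not determined here.

# References

1. F. J. Anscombe, The transformation of Poisson, binomial and negative-binomial data, *Biometrika* 35 (1948).
2. B. P. Beecken and E. R. Fossum, Determination of the conversion gain and the accuracy of its measurement for detector elements and arrays, *Applied Optics* 35 (1996).
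3. S. E. Bohndiek et al., Comparison of methods for estimating the conversion gain of CMOS active pixel sensors, *IEEE Sensors Journal* 8 (2008).
4. P. Centen, Applied mathematics to simplify imager and camera analyses, *International Image Sensor Workshop* (2007).
5. D. D. Dorfman and E. Alf, Maximum-likelihood estimation of parameters of signal-detection theory and determination of confidence intervals: rating-method data, *Journal of Mathematical Psychology* 6 (1969).
6. B. Efron, Transformation theory: how normal is a family of distributions?, *Annals of Statistics* 10 (1982).
7. R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).
8. A. Hendrickson, A novel approach to photon transfer conversion gain estimation, arXiv:2106.14958.
9. A. J. Hendrickson and D. P. Haefner, Valley-peak modulation in phase space: a law-invariant VPM and its theta-function structure, arXiv:2603.01199.
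10. A. Hendrickson, D. P. Haefner and B. L. Preece, On the optimal measurement of conversion gain in the presence of dark noise, arXiv:2301.08790.
11. F. Hsieh and B. W. Turnbull, Nonparametric and semiparametric estimation of the receiver operating characteristic curve, *Annals of Statistics* 24 (1996).
12. J. R. Janesick, *Photon Transfer: DN → λ*, SPIE Press, 2007.
13. P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability* 18 (1990).
14. Y. Matsushita and S. Lin, Radiometric calibration from noise distributions, *IEEE Conference on Computer Vision and Pattern Recognition* (2007).
15. B. Pain and B. R. Hancock, Accurate estimation of conversion gain and quantum efficiency in CMOS imagers, *Proceedings of SPIE* 5017 (2003).
16. J. Takamatsu, Y. Matsushita and K. Ikeuchi, Estimating radiometric response functions from image noise variance, *European Conference on Computer Vision* (2008).
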